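# Multi-Type Resource Allocation with Efficient Lotteries: A Sharp Threshold for Dictatorship under Random Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the multi-type general dictatorship (MGD) mechanism of Wang et al. (2020) can be improved while keeping sd-efficiency and decomposability. In our setting, $n$ agents each receive one item of each of $p$ types, and efficiency is measured against all fractional assignments. When agents have independent, uniformly random linear orders and $p\to\infty$, we find a sharp threshold at $p=\frac14n^2\ln n$. Above it, with high probability, the only sd-efficient and decomposable assignments are the deterministic outcomes of serial dictatorships. Below it, with high probability, there are others. The upper bound extends to Plackett–Luce preferences with bounded weight ratios and to groups of identical agents, where adding equal treatment of equals characterizes the outputs of MGD. Two types already suffice for extreme unfairness in the worst case: for every $n\ge2$, there is a profile at which every sd-efficient and decomposable assignment gives some agent her worst bundle with certainty. Finally, any profile of acyclic CP-nets can be extended by $O(pn\log n)$ types so that no such assignment randomizes over the original types.

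## 1 Introduction

Suppose that several families share meals, each made up of an indivisible food and an indivisible beverage. They want to settle their conflicts by a lottery, and they want no other division of the items to be better for all of them. *Can they do anything other than line up and choose in turn?*

This is a *multi-type resource allocation problem* (MTRA). With one type of items, the answer is yes: the probabilistic serial mechanism is sd-efficient and sd-envy-free, and it can be run as a lottery (Bogomolnaia and Moulin 2001). With several types, a fractional assignment need not be *decomposable* into a lottery over discrete assignments.

Wang et al. (2020) give three mechanisms for MTRAs. Multi-type probabilistic serial (MPS) is not decomposable, and multi-type random priority (MRP) is not sd-efficient. Only multi-type general dictatorship (MGD) has both properties. It runs a serial dictatorship in a fixed order and then averages among agents with identical preferences, so it never randomizes when all preferences differ. Wang et al. leave its axiomatic characterization open.

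We call an assignment an *efficient lottery* if it is sd-efficient and decomposable. One would expect many efficient lotteries besides those of MGD. We show that under random preferences with enough types there are none that treat equals equally, and we determine how many types are enough.

**Table 1:** Limits on efficient lotteries. The random rows hold with high probability as $p\to\infty$, for fixed $\varepsilon\in(0,1/4)$.

| Preferences | Number of types | Efficient lotteries |
|---|---|---|
| Worst-case linear orders | any $p\ge2$ | one agent gets her worst bundle with certainty |
| Independent uniform linear orders | $p\ge(\frac14+\varepsilon)n^2\ln n$ | are exactly the serial dictatorship outcomes |
| Independent uniform linear orders | $p\le(\frac14-\varepsilon)n^2\ln n$ | include other assignments |
| Worst-case acyclic CP-nets | $1+n\lceil\log_2n\rceil$ | never randomize over a commonly ranked type |

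**Our Contributions.** Our results are summarized in Table 1. We show in:

- Theorem 1, that for all $n,p\ge2$, no sd-efficient and decomposable mechanism for linear orders can promise every agent a positive chance of avoiding the worst of her $n^p$ bundles;
- Theorem 2, that sd-efficiency, decomposability and equal treatment of equals characterize the outputs of MGD with high probability, under Plackett–Luce preferences with sufficiently many types;
- Theorem 3, that for independent uniform linear orders the threshold for this characterization is $(\frac14+o(1))n^2\ln n$ types; and
- Theorem 4, that under acyclic CP-nets, additional types with one parent each can rule out all randomization over the original types.

**Discussions.** Characterizations of dictatorships usually rely on strategyproofness, which links different profiles. Ours holds at a single profile and uses no incentive axiom. It therefore constrains every sd-efficient and decomposable mechanism at once.

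Two restrictions matter. First, as in Wang et al. (2020), sd-efficiency excludes improvements by *any* fractional assignment. This is the relevant standard when items could be shared but sharing is to be avoided. Second, Theorems 2 and 3 concern random linear orders over all bundles. They make no claim about additive or CP-net preferences.

## 2 Related Work

The closest result is due to Guo et al. (2021). Using a two-agent, two-type profile, they show that sd-efficiency, sd-envy-freeness and decomposability are incompatible. They also extend this to weak-sd-envy-freeness and pairwise efficiency under LP-tree preferences. For sd-efficiency and linear orders, Theorem 1 replaces envy-freeness by a far weaker demand, for every $n$. Theorems 2 and 3 go from one bad profile to a description of all efficient lotteries at almost all profiles.

Mackin and Xia (2016) characterize serial dictatorships for MTRAs using strategyproofness. With one type, the efficient *discrete* assignments are the serial dictatorship outcomes (Abdulkadiroğlu and Sönmez 1998), and random priority is rarely sd-efficient in large random instances (Manea 2009). Probabilistic serial nevertheless supplies a fair efficient lottery there. Fair and efficient lotteries over bundles also exist if efficiency is measured only against other lotteries (Cole and Tao 2021; Echenique, Erlanson, and Vakarova 2026).

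Our proofs use supporting prices. The separation argument behind them is standard (McLennan 2002), and Chatterji and Liu (2020) study sd-efficiency for bundles. That serial dictatorships are competitive equilibria with very unequal budgets is also known (see Budish 2011). Babaioff, Nisan, and Talgam-Cohen (2019) give a Pareto optimal allocation that no prices and budgets support. Above our threshold, with high probability, nothing except a serial dictatorship outcome can be supported.

### CP-net Preferences

CP-nets (Boutilier et al. 2004) describe how an agent's ranking of one type depends on her items of other types. Wang et al. (2020) show that MPS is sd-envy-free on acyclic CP-nets. Their two-agent example of an indecomposable MPS output has the agents' conditional rankings agree or disagree depending on a parent item. The construction in Theorem 4 builds on that idea.

## 3 Preliminaries

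An MTRA has a set $N$ of $n\ge2$ agents and $p$ types $D_1,\dots,D_p$, each with $n$ items in unit supply. The set of *bundles* is $\mathcal D=D_1\times\dots\times D_p$. Two bundles are *disjoint* if they share no item.

**Partial Preferences and Profiles.** A profile gives each agent $j$ a strict partial order $\succ_j$ on $\mathcal D$. We write $U(\succ_j,x)=\{y:y\succ_jx\}\cup\{x\}$.

**Acyclic CP-nets.** An acyclic CP-net consists of an acyclic dependency graph on the types and, for each type, a linear order on its items for each choice of items of its parents. Replacing one item by a better one in the applicable order improves a bundle. The preference is the transitive closure of these improvements.

**Assignments.** A *discrete assignment* $A$ gives the agents pairwise disjoint bundles $A(j)$. A *fractional assignment* $P$ gives each agent a distribution $P(j)$ on $\mathcal D$, such that each item is used with total share one.

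**Desirable Properties.** A distribution *stochastically dominates* another for agent $j$ if it puts at least as much mass on every set $U(\succ_j,x)$. An assignment $P$ satisfies:

1. *sd-efficiency*, if there is no fractional $Q\ne P$ such that $Q(j)$ stochastically dominates $P(j)$ for every $j$;
2. *decomposability*, if it is a convex combination of discrete assignments; and
3. *equal treatment of equals*, if agents with the same preference have the same distribution.

**Mechanisms.** Suppose preferences are linear. In a *serial dictatorship*, agents in turn pick their favorite bundle from the remaining items. After any sequence of agents has picked, the other agents and items form a *residual instance*. The empty sequence is allowed.

MGD runs the serial dictatorship in the order $1,\dots,n$ and splits each picked bundle equally among all agents whose preference equals the picker's. Its output is an efficient lottery satisfying equal treatment of equals (Wang et al. 2020, Theorem 3).

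**Definition 1.** A profile of linear orders is *rigid* if its efficient lotteries that satisfy equal treatment of equals are exactly the outputs of MGD under the $n!$ numberings of the agents.

If all preferences are distinct, rigidity says that the efficient lotteries are exactly the serial dictatorship outcomes. In particular, they are all discrete.

**Random Profiles.** Fix a partition of the agents into *groups*, a number $W\ge1$, and weights $w_g:\mathcal D\to[1,W]$ for each group $g$. Draw independent exponential *scores* $s_g(x)$ with rates $w_g(x)$. All members of $g$ rank the bundles by increasing score. We call the result a *$W$-random profile*. This is the Plackett–Luce model (Luce 1959; Plackett 1975). For $W=1$ and singleton groups, the agents have independent uniform linear orders.

## 4 Prices for MTRAs with Partial Preferences

A *price vector* $\pi$ assigns a real number to each item, and $\pi(x)$ is the total price of bundle $x$. It is *generic* if distinct bundles have distinct prices. It *supports* $P$ if
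$$P_{j,x}>0\ \text{ and }\ y\succ_jx\quad\Longrightarrow\quad\pi(y)>\pi(x).$$

**Proposition 1.** *(a) Every sd-efficient assignment is supported by a generic price vector. (b) Every supported discrete assignment is sd-efficient.*

Proofs not given in the main text are in the Appendix. By (a), **a single price vector supports all discrete assignments in a decomposition of an efficient lottery**. All our impossibility results start from this fact.

**Proposition 2.** *Under linear preferences, a supported discrete assignment of a residual instance, together with the picks that led to that instance, is a supported assignment of the original instance.*

**Example 1.** Take two types, food (F) and beverage (B), and the preferences
$$2_F1_B\succ_11_F2_B\succ_12_F2_B\succ_11_F1_B,\qquad 2_F2_B\succ_21_F1_B\succ_22_F1_B\succ_21_F2_B.$$
Giving $1_F2_B$ to agent 1 and $2_F1_B$ to agent 2 is Pareto optimal among discrete assignments. It is not sd-efficient, because both agents gain if each receives half of each of her two best bundles. By symmetry, the exchanged assignment is not sd-efficient either. The other two discrete assignments are the serial dictatorship outcomes, and each gives one agent her worst bundle. They cannot be mixed efficiently, since two different bundles cannot both be the unique cheapest one.

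## 5 Limits under General Partial Preferences

The profiles in this section consist of linear orders, so the limits apply to every mechanism for general partial preferences. We begin by extending Example 1.

**Theorem 1.** *For all $n\ge2$ and $p\ge2$, there is a profile of linear orders at which every efficient lottery gives some agent her worst bundle with probability one.*

*Proof.* Label the items of each type $1,\dots,n$. Write a bundle as $(r,z)$, where $r$ is its first item and $z$ lists the others. Let $e_j=(j,\dots,j)$ have length $p-1$. Agent $j$ ranks bundles in four tiers, in any order within each tier:
$$\{r\ge2,\ z=e_j\}\ \succ_j\ \{r=1,\ z\ne e_j\}\ \succ_j\ \{r\ge2,\ z\ne e_j\}\ \succ_j\ \{(1,e_j)\}.$$
Let $\pi(r,z)=\lambda(r)+\rho(z)$ support a discrete assignment $A(j)=(r_j,z_j)$, and let $Z=\{j:z_j\ne e_j\}$. Every item is assigned once, so
$$\sum_{j\in Z}\bigl(\rho(e_j)-\rho(z_j)\bigr)=0.\tag{1}$$

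Suppose $Z\ne\emptyset$. Then $|Z|\ge2$, so some $b\in Z$ has $r_b\ge2$. She prefers $(1,z_b)$ to her bundle, which gives $\lambda(1)>\lambda(r_b)$. Now take any $j\in Z$.

- If $r_j\ge2$, she prefers $(r_j,e_j)$, so $\rho(e_j)>\rho(z_j)$.
- If $r_j=1$, she prefers $(r_b,e_j)$, so $\rho(e_j)-\rho(z_j)>\lambda(1)-\lambda(r_b)>0$.

This contradicts (1). Hence $Z=\emptyset$, and the agent $j$ with $r_j=1$ receives her worst bundle $(1,e_j)$. That bundle must be strictly cheaper than every other, so $\pi$ determines $j$. By Proposition 1, the same agent receives her worst bundle in every discrete assignment in a decomposition of an efficient lottery. ∎

Dropping either axiom removes the problem. Under linear preferences, both MRP and MPS give every agent a share of at least $1/n$ of her *best* bundle.

We now turn from the worst case to typical profiles.

**Theorem 2.** *Let $p_0=\frac14(n+2)^2\ln n$ and $p\ge p_0$. For any groups and weights, a $W$-random profile is rigid with probability at least*
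$$1-65\,W^4n^{18}p^8\exp\!\left(-\frac{p-p_0}{n+2}\right).$$

The proof shows that supporting prices determine the order of the dictators. Consider a residual instance with $k$ agents, and call the price of an agent's bundle her budget. Suppose someone's favorite bundle costs more than the largest budget. An averaging argument shows that the second or third richest agent can then afford about $e^{p/k}$ times as many bundles as would remain for her in a serial dictatorship. Her bundle must beat all of them. A first-moment bound over only the three richest agents shows that this has probability about $e^{-p/k}$. There are at most $n^{n-k}$ residual instances of size $k$, and the maximum of $k(n-k)\ln n$ gives the threshold.

Since the weights are arbitrary, rigid profiles appear near every profile.

**Corollary 1.** *Fix $n\ge2$ and $\delta>0$, and let $p$ be sufficiently large. Any profile of linear orders can be turned into a rigid profile with pairwise distinct preferences by reversing at most a $\delta$ fraction of each agent's pairwise comparisons.*

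Thus MGD's refusal to randomize between agents who are almost identical in this sense is sometimes forced on every sd-efficient and decomposable mechanism. The constant $1/4$ cannot be improved.

**Theorem 3.** *Fix $\varepsilon\in(0,1/4)$, let $p\to\infty$, and let $n=n(p)\ge2$ agents have independent uniform linear orders. With probability tending to one:*

1. *if $p\ge(\frac14+\varepsilon)n^2\ln n$, the efficient lotteries are exactly the serial dictatorship outcomes;*
2. *if $p\le(\frac14-\varepsilon)n^2\ln n$, some sd-efficient discrete assignment is not a serial dictatorship outcome, and the profile is not rigid.*

For part 2, we let half of the agents pick in all possible orders. The resulting residual instances have nearly disjoint sets of bundles, so they provide nearly independent trials. In one of them, two agents can both be given their second-best bundles at supporting prices.

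## 6 Limits under Acyclic CP-net Preferences

Acyclic CP-nets restore the fairness of MPS. They do not restore the freedom to randomize in efficient lotteries.

**Theorem 4.** *Any profile of acyclic CP-nets with $n$ agents and $p$ types can be extended by $pn\lceil\log_2n\rceil$ types, each with one parent and no children, so that every efficient lottery allocates all items of the original types deterministically.*

*Proof.* Label the items of each original type by distinct strings of $\lceil\log_2n\rceil$ bits. For $c\in\mathbb Z_n$, let $M_c$ be the matching formed by the pairs $\{a,b\}$ of distinct agents with $a+b\equiv c\pmod n$. Its *blocks* are its pairs and the unmatched singletons.

For every original type $i$, bit position $\beta$ and $c\in\mathbb Z_n$, add a type with parent $i$ and items $u_1,\dots,u_n$. Item $u_j$ belongs to the block of agent $j$. Each agent always ranks the items of her own block above the others. For a pair $a<b$ of $M_c$:

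- agent $a$ prefers $u_a$ to $u_b$ if and only if bit $\beta$ of her type-$i$ item is 1;
- agent $b$ prefers $u_a$ to $u_b$ if and only if bit $\beta$ of her type-$i$ item is 0.

Let $\pi$ support a discrete assignment. We claim that in each new type, every block receives its own items. Otherwise, let $u$ be a most expensive item of that type held outside its block, say by agent $j$. By counting, some item $u'$ of $j$'s block is also held outside its block. Agent $j$ prefers $u'$ to $u$, so $\pi(u')>\pi(u)$, a contradiction.

Now suppose $\pi$ supports two discrete assignments that differ on an original type $i$. They differ in some bit $\beta$ of some agent's item. The number of agents whose bit is 1 is the same in both. So there are agents $a<b$ whose bits are $(1,0)$ in one assignment and $(0,1)$ in the other.

Consider the new type indexed by $i$, $\beta$ and $a+b$. In the first assignment both agents prefer $u_a$ and one holds $u_b$, so $\pi(u_a)>\pi(u_b)$. The second assignment gives the reverse inequality. This contradiction and Proposition 1 prove the theorem. ∎

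**Remark 1.** Apply Theorem 4 to a single type that everyone ranks in the same way. The bundles containing its best item form an upper contour set of every agent. Every efficient lottery gives one agent share one of that set and all others share zero. So no multiplicative approximation of sd-envy-freeness is possible, even when all agents have the same star as their dependency graph.

## 7 Conclusion and Future Work

Under independent uniform linear orders, efficient lotteries collapse to serial dictatorships at $(\frac14+o(1))n^2\ln n$ types. Above this threshold, with high probability, MGD leaves nothing to choose except the numbering of the agents. Worst-case limits arise with two types and under acyclic CP-nets. It remains open at what smaller number of types, if any, efficient lotteries typically become deterministic, and what happens under random additive preferences.

## Appendix

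### Proof of Proposition 1

(a) Identify bundles with their incidence vectors. Consider the vectors $y-x$ for all triples $(j,x,y)$ with $P_{j,x}>0$ and $y\succ_jx$. By Gordan's theorem, either some $\pi$ has positive inner product with all of them, or a nontrivial nonnegative combination of them is zero.

In the second case, move a small multiple of each coefficient from $P_{j,x}$ to $P_{j,y}$. The result $Q$ is feasible and stochastically dominates $P$ for everyone. Moreover $Q\ne P$, because the total expected rank in fixed linear extensions of the preferences strictly improves. So an sd-efficient $P$ has supporting prices. These form an open set, which contains a generic vector.

(b) If $Q$ dominates a discrete assignment $A$, then $Q(j)$ is concentrated on $U(\succ_j,A(j))$. Its expected price is therefore at least $\pi(A(j))$, with equality only if $Q(j)$ is the point mass at $A(j)$. Both assignments cost the sum of all item prices, so $Q=A$. ∎

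### Proof of Proposition 2

By induction it suffices to restore one picker. She has her favorite bundle, so she imposes no condition on prices. Give each of her items a large price $K$. For any other agent, a better bundle either lies in the residual instance, where it is already more expensive than her own, or contains an item of price $K$. For large $K$, the latter is also more expensive. ∎

A one-agent instance is trivially supported, so every serial dictatorship outcome is supported.

### Proof of Theorem 2

We begin with two deterministic claims about an instance with $k\ge2$ agents and $k$ items per type.

**Claim 1.** *Let $\mu=\mu_1\times\dots\times\mu_p$ be a product distribution on bundles, where all probabilities in each $\mu_i$ are multiples of $1/m$. At least $1/(m\max_x\mu(x))$ bundles have price at most $\mathbb E_\mu\pi$.*

*Proof.* Write $\mu_i$ as the image of the uniform distribution on $\mathbb Z_m$. For any $v\in\mathbb Z_m^p$, the $m$ shifts $v+(t,\dots,t)$ represent bundles whose average price is $\mathbb E_\mu\pi$. At least one of them costs no more than this average. Hence $\mu\{x:\pi(x)\le\mathbb E_\mu\pi\}\ge1/m$. ∎

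**Claim 2.** *Let $x_1,\dots,x_k$ be disjoint bundles with prices $b_1\le\dots\le b_k$, and let $C_j=\{x:\pi(x)\le b_j\}$.*

*(a) For every $j$, $|C_j|\ge j^p/k$.*

*(b) If a bundle $y$ with $\pi(y)\ge b_k$ differs from $x_k$ in $d$ types, then some $j\in\{k-1,k-2\}$ with $j\ge1$ satisfies*
$$|C_j|\ge\frac{j^p}{2k^3}\left(\frac k{k-1}\right)^d.$$

*Proof.* Relabel the items so that $x_j=(j,\dots,j)$, and write $[j]=\{1,\dots,j\}$.

(a) The uniform distribution on $[j]^p$ has mean price $(b_1+\dots+b_j)/j\le b_j$. Apply Claim 1 with $m=j$.

(b) We use two product distributions, $\alpha$ and $\beta$. In types where $y_i=k$, both are uniform on $[k-1]$. In the other $d$ types:

- $\alpha_i$ is uniform on $[k]$;
- $\beta_i$ gives probability $\frac1{2(k-1)}$ to each of $k$ and $y_i$, and $\frac1{k-1}$ to every other item.

Then
$$(k-1)\,\mathbb E_\beta\pi=\sum_{j=1}^kb_j-\frac{b_k+\pi(y)}2\le b_1+\dots+b_{k-1}.\tag{2}$$

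*Case 1: $\mathbb E_\alpha\pi\le b_{k-1}$.* Claim 1 with $m=k(k-1)$ gives
$$|C_{k-1}|\ge\frac{k^d(k-1)^{p-d}}{k(k-1)},$$
which suffices. When $k=2$ we have $\alpha=\beta$, so by (2) this case always applies.

*Case 2: $k\ge3$ and $\mathbb E_\alpha\pi>b_{k-1}$.* Define
$$\gamma_i=\frac{(k-1)\beta_i-\alpha_i}{k-2}.$$
Where $y_i=k$, this is uniform on $[k-1]$. Elsewhere it gives $\frac1{2k}$ to each of $k$ and $y_i$, and $\frac{k-1}{k(k-2)}$ to every other item. So each $\gamma_i$ is a probability distribution, and its largest probability is at most $\frac{k-1}{k(k-2)}$.

Let $\gamma$ be their product. Expected price is linear in the marginals, so (2) gives
$$\mathbb E_\gamma\pi=\frac{(k-1)\mathbb E_\beta\pi-\mathbb E_\alpha\pi}{k-2}<\frac{b_1+\dots+b_{k-2}}{k-2}\le b_{k-2}.$$
Claim 1 with $m=2k(k-1)(k-2)$ yields
$$|C_{k-2}|\ge\frac{(k-2)^p}{2k^3}\left(\frac k{k-1}\right)^p.$$
This suffices because $p\ge d$. ∎

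Call an instance with at least two agents *regular* if:

- **(i)** agents in different groups have different favorite bundles; and
- **(ii)** whenever a generic $\pi$ supports a discrete assignment, no agent's favorite bundle costs more than the most expensive assigned bundle.

**Claim 3.** *A $W$-random instance with $k\ge2$ agents fails to be regular with probability at most $65W^4k^{17}p^8\theta$, where $\theta=e^{-p/(k+2)}$.*

*Proof.* Any given bundle is a group's favorite with probability at most $Wk^{-p}$. So (i) fails with probability at most $k^2Wk^{-p}\le Wk^2\theta$.

A *budget set* is a nonempty set of the form $\{x:\pi(x)\le b\}$. Subtracting $b$ from all prices of the first type makes $b=0$. Budget sets are therefore cut out by homogeneous halfspaces in $\mathbb R^{kp}$, which have VC dimension $kp$. By Sauer's (1972) lemma, a family of VC dimension at most $v$ on $m$ points has at most $(m+1)^v$ members. So there are at most $(k^p+1)^{kp}\le e^{k^2p^2}$ budget sets.

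Put $L=2k^2p^2$. Let $F$ be the event that
$$\min_{x\in C}s_g(x)\le L/|C|\quad\text{for every group $g$ and every budget set $C$.}$$
All rates are at least one, so each of these inequalities fails with probability at most $e^{-L}$. Hence $F$ fails with probability at most $ke^{-k^2p^2}\le k\theta$.

Suppose $F$ holds and (ii) fails. Index the assigned bundles as in Claim 2, and let $y$ be a favorite bundle of some group $h$ with $\pi(y)>b_k$. Let $d$ be the number of types in which $y$ and $x_k$ differ. Let $J$ consist of the positive integers among $k,k-1,k-2$. For $j\in J$, let $g_j$ be the group of the agent holding $x_j$.

Because $\pi$ supports the assignment, $x_j$ is the best bundle in $C_j$ for $g_j$. The set of all bundles is also a budget set. By $F$ and Claim 2, there is $j^*\in J\setminus\{k\}$ with
$$s_h(y)\le\frac L{k^p},\qquad s_{g_{j^*}}(x_{j^*})\le\frac{2k^3L}{(j^*)^p}\left(\frac{k-1}k\right)^d,\qquad s_{g_j}(x_j)\le\frac{kL}{j^p}\quad(j\in J\setminus\{j^*\}).\tag{3}$$

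These conditions no longer mention prices, so we can take a union bound over their other ingredients. The bundles in (3) are distinct, so their scores are independent even if some groups coincide. Each score is at most $t$ with probability at most $Wt$. For fixed groups, bundles and $j^*$, the probability of (3) is thus at most
$$2k^5(WL)^4\cdot k^{-p}\left(\frac{k-1}k\right)^d\cdot\prod_{j\in J}j^{-p}.$$

There are at most $2k^4$ choices of the groups and $j^*$. There are exactly $\prod_{j\in J}j^p$ choices of disjoint bundles $(x_j)_{j\in J}$. For each such choice,
$$\sum_yk^{-p}\left(\frac{k-1}k\right)^{d}=\left(\frac1k+\frac{(k-1)^2}{k^2}\right)^p=\left(1-\frac{k-1}{k^2}\right)^p\le\theta,$$
using $(k-1)(k+2)\ge k^2$. The union bound gives $4k^9(WL)^4\theta=64W^4k^{17}p^8\theta$. Adding $Wk^2\theta$ and $k\theta$ proves the claim. ∎

**Claim 4.** *If all residual instances with at least two agents are regular, the profile is rigid.*

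*Proof.* By (i), the groups are exactly the classes of agents with identical preferences. Let $P$ be an efficient lottery satisfying equal treatment of equals, and let a generic $\pi$ support it.

We define pairs $(g_1,z_1),\dots,(g_n,z_n)$ from $\pi$ and the profile alone. At step $t$, call a group $g$ *active* if it occurs fewer than $|g|$ times among $g_1,\dots,g_{t-1}$. Each active group has a favorite among the bundles disjoint from $z_1,\dots,z_{t-1}$. Let $z_t$ be the most expensive of these favorites, and let $g_t$ be an active group whose favorite it is.

We show by induction on $t$ that every discrete assignment $A$ supported by $\pi$ gives $z_t$ to a member of $g_t$. By the induction hypothesis, the holders of $z_1,\dots,z_{t-1}$ would pick exactly these bundles in a serial dictatorship. The groups represented in the resulting residual instance are the active ones. If one agent remains, we are done.

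Otherwise this instance is regular, and $\pi$ supports the restriction of $A$ to it. Let $x$ be the most expensive bundle in the restriction. By (ii), its holder's favorite costs at most $\pi(x)$, so that favorite is $x$ itself. By (ii) again, no other favorite costs more. Genericity gives $x=z_t$, and by (i) its holder belongs to $g_t$.

Consequently, under $P$ the members of a group $g$ jointly receive one unit of each $z_t$ with $g_t=g$, and nothing else. Equal treatment of equals splits each unit equally among them. This is the output of MGD under any numbering whose $t$-th agent lies in $g_t$. Conversely, all outputs of MGD have the three required properties, as recalled in Section 3. ∎

We now complete the proof. Fix a sequence of $n-k$ agents and condition on their picks. Let $B$ be the set of remaining bundles, and condition also on all scores outside $B$. For each group $g$, the only condition on its scores inside $B$ is that they all exceed $\tau_g$, the largest score that $g$ gives to a bundle picked by one of its members (zero if there is none). By memorylessness, the differences $s_g(x)-\tau_g$ for $x\in B$ are independent exponentials with the original rates. The residual instance is therefore $W$-random.

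There are at most $n^{n-k}$ such sequences. By Claims 3 and 4, the profile fails to be rigid with probability at most
$$65W^4n^{17}p^8\sum_{k=2}^n\exp\!\left((n-k)\ln n-\frac p{k+2}\right).$$
Since $(n-k)(k+2)\ln n\le p_0\le p$, every exponent is at most $-(p-p_0)/(n+2)$. ∎

### Proof of Corollary 1

Let $r_j(x)\in\{1,\dots,n^p\}$ be the rank of $x$ in agent $j$'s given order. Use singleton groups and weights $w_j(x)=p^{\,1-r_j(x)/n^p}$, so that $W=p$. As $p\to\infty$, the resulting random profile is rigid with probability tending to one, by Theorem 2. The probability that some two agents have the same favorite is at most $n^2p/n^p$, which tends to zero.

Put $\eta=\delta/(8n)$. At most a $2\eta$ fraction of the pairs of bundles have ranks differing by less than $\eta n^p$. Every other pair is reversed with probability at most $p^{-\eta}$. By Markov's inequality, the probability that some agent has more than a $\delta$ fraction reversed is at most $n(2\eta+p^{-\eta})/\delta=\frac14+o(1)$. So the required profile exists for large $p$. ∎

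### Proof of Theorem 3

In both parts, all preferences are distinct with probability at least $1-n^{2-p}$, which tends to one.

**(1) Above the threshold.** Here $n=O(\sqrt p)$, and
$$p_0=\tfrac14n^2\ln n+(n+1)\ln n\le\frac p{1+4\varepsilon}+O(\sqrt p\ln p).$$
Thus $(p-p_0)/(n+2)=\Omega(\sqrt p)$, and Theorem 2 applies with failure probability tending to zero.

**(2) Below the threshold.** It suffices to find a residual instance with a supported discrete assignment in which *no agent receives her favorite bundle of that instance*. By Propositions 1 and 2, this extends to an sd-efficient assignment of the whole instance. The extension is not a serial dictatorship outcome. Indeed, the first agent of the residual instance to pick would find all of its items available, and her assigned bundle lies within it, so it would be her favorite there.

If $n>\sqrt p$, let a fixed sequence of agents pick until $\lfloor\sqrt p\rfloor$ agents remain. Their preferences on the residual instance are still independent and uniform. So for large $p$ we may assume
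$$n^2\le p\le(\tfrac14-\varepsilon)n^2\ln n,$$
and hence $n\to\infty$. In particular, $(1-1/m)^p\le e^{-n}$ for $1\le m\le n$.

Split the agents into a set $H$ of size $k=\lceil n/2\rceil$ and a set $G$ of size $n-k$. For each order $\sigma$ of $G$, let $B_\sigma$ be the set of $k^p$ bundles remaining after $G$ picks in that order. Let $V_\sigma$ consist of the bundles of $B_\sigma$ that lie in no $B_{\sigma'}$ with $\sigma'\ne\sigma$. The sets $V_\sigma$ are pairwise disjoint. Call $\sigma$ *good* if $|V_\sigma|\ge(1-n^{-2})|B_\sigma|$.

*Step 1: At least half of the orders are good, with high probability.* Fix $\sigma$, let $B^t$ be the set of bundles remaining after its first $t$ picks, and draw $y$ uniformly from $B_\sigma$.

Suppose $y\in B_{\sigma'}$, where $\sigma'$ first differs from $\sigma$ at position $t$. Then $\sigma'(t)=\sigma(u)$ for some $u>t$, and this agent's favorite $f$ in $B^{t-1}$ is disjoint from $y$.

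Fix $t<u$, and condition on $y$ and on all picks under $\sigma$. All that is known about the order of agent $\sigma(u)$ is her favorite in $B^{u-1}$. Hence each bundle of $B^{t-1}\setminus B^{u-1}$ equals $f$ with probability $1/|B^{t-1}|$, and
$$\Pr[f\in B^{u-1}]=|B^{u-1}|/|B^{t-1}|\le e^{-n}.$$
At most an $e^{-n}$ fraction of $B^{t-1}$ is disjoint from $y$. So $f$ is disjoint from $y$ with probability at most $2e^{-n}$.

Summing over $t<u$ gives $\Pr[y\notin V_\sigma]\le n^2e^{-n}$. By Markov's inequality, $\sigma$ fails to be good with probability at most $n^4e^{-n}$. A second application shows that at least half of the orders are good with probability at least $1-2n^4e^{-n}$. Fix preferences of $G$ for which this holds.

*Step 2: Some good order produces a crossing.* Fix distinct $a,b\in H$. Call $(t_a,x_a,t_b,x_b)\in B_\sigma^4$ a *crossing* if:

- $x_a$ and $x_b$ are disjoint;
- $t_a$, $t_b$ and $x_a$ have the same item of type 1; and
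- $t_a$ and $x_b$ have the same item of type 2.

These conditions imply $t_a\ne x_a$ and $t_b\ne x_b$. Crossings form a fraction $q=k^{-3}(1-1/k)^p$ of all quadruples. By symmetry under relabeling items, each entry of a uniformly random crossing is uniform on $B_\sigma$. If $\sigma$ is good, at least a fraction $1-4/n^2\ge1/2$ of the crossings therefore lie in $V_\sigma^4$.

Say that a good $\sigma$ *succeeds* if the best and second-best bundles of $a$ in $V_\sigma$, followed by those of $b$, form a crossing. This has probability at least $q/2$. These events are independent, since the sets $V_\sigma$ are disjoint. So no good order succeeds with probability at most $\exp(-q\,(n-k)!/4)$. This tends to zero, because
$$\ln\bigl(q\,(n-k)!\bigr)\ge\bigl(\tfrac12-o(1)\bigr)n\ln n-\frac p{k-1}-3\ln k\ge(2\varepsilon-o(1))\,n\ln n.$$

*Step 3: The crossing survives in $B_\sigma$.* Condition on the orders of $a$ and $b$ within each of the sets $V_{\sigma'}$. Let $\sigma$ be the first successful order in a fixed enumeration, with crossing $(t_a,x_a,t_b,x_b)$.

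The set $B_\sigma$ meets no $V_{\sigma'}$ other than $V_\sigma$. So the positions occupied by $V_\sigma$ in each of the two agents' rankings of $B_\sigma$ are still uniformly random. With probability at least $1-4/n^2$, the two best bundles of $a$ in $B_\sigma$ are thus $t_a,x_a$, and those of $b$ are $t_b,x_b$.

*Step 4: The assignment and its prices.* Give $x_a$ to $a$ and $x_b$ to $b$. Let the other agents of $H$ run a serial dictatorship on the remaining items.

We have not yet examined their preferences, so their favorites in $B_\sigma$ are uniform. With probability at least $1-ne^{-n}$, all these favorites intersect $x_a$. Then no agent of $H$ receives her favorite in $B_\sigma$.

By Proposition 2, we can fix prices on the items held by $H\setminus\{a,b\}$ that support their serial dictatorship. Price the type-1 item of $x_a$ at $K^3$, the type-2 item of $x_b$ at $K^2$, and all other items of $x_a$ and $x_b$ at $K$. As $K\to\infty$ with the instance fixed,
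$$\pi(t_a)\ge K^3+K^2-O(1)>K^3+(p-1)K=\pi(x_a),$$
$$\pi(t_b)\ge K^3-O(1)>K^2+(p-1)K=\pi(x_b).$$
These are the only conditions imposed by $a$ and $b$. For every other agent of $H$, a better bundle either avoids $x_a$ and $x_b$, and is already more expensive than her own, or contains an item of price at least $K$. For large $K$, the assignment is therefore supported, as required. ∎
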